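# Complete Linkage Clustering of the Hypercube in $O(dn^2)$ Time and Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact complete linkage clustering of $n$ binary strings of length $d$ under the Hamming distance, with memory proportional to the input. Aichholzer solved this problem in $O(d^2n^2)$ time. We give a deterministic algorithm that needs $O(dn^2)$ time and $O(dn)$ bits, for every $d$.

For $d\le(\log n)^{2-\varepsilon}$ we also give a randomized linear space algorithm whose time is below $n^2$ by more than any power of $\log n$. Under the Orthogonal Vectors Hypothesis the exponent of $n$ cannot be lowered, even in dimension $c\log n$ for one absolute constant $c$.

## 1 Introduction and Notation

Our subject is complete linkage clustering (C-link) of a set $P\subseteq V^d=\{0,1\}^d$ of $n$ hypercube vertices, when there is no room for the distance matrix. Aichholzer [1, Theorems 1 and 2] showed that in $O(dn)$ space single linkage takes $O(dn^2)$ time and C-link takes $O(d^2n^2)$ time. The extra factor arises because all distances are recomputed for each of the $d$ possible merge heights. We prove three results.

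- C-link can be computed deterministically in $O(dn^2)$ time and linear space, in every dimension (Theorem 1).
- If $d=O(\log^\alpha n)$ and $\alpha+3\gamma<2$, where $\alpha\ge1$ and $\gamma>0$ are constants, then randomized time $O(n^2/2^{(\log n)^\gamma})$ and linear space suffice (Theorem 2).
- There is a constant $c$ such that time $O(n^{2-\varepsilon})$ for $d\le c\log n$ would refute the Orthogonal Vectors Hypothesis (Theorem 3).

Logarithms are binary, and $L=\lceil\log n\rceil$. The vertices are distinct, so $d\ge L$. We write $d_H(x,y)$ for the Hamming distance and $d_J(x,y)$ for the number of coordinates in a set $J$ on which $x$ and $y$ differ. For nonempty $A,B\subseteq P$ let
$$\Delta(A,B)=\max_{a\in A,\,b\in B}d_H(a,b),\qquad N_t(A)=\{x\in P: d_H(a,x)\le t\text{ for all }a\in A\}.$$
Thus $\Delta(A,B)\le t$ if and only if $B\subseteq N_t(A)$. We assume that $n$ exceeds a suitable constant. By appending zeros we also assume that $d$ is a power of two.

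The machine is a RAM with words of $w=\Theta(\log(dn))$ bits and the usual arithmetic operations. *Linear space* means $O(dn)$ bits, which is enough for $O(n)$ words. On this machine table lookup speeds up the algorithm of [1] by a factor $\log n$. Against that version Theorem 1 gains a factor $d/\log n$, and the gain for $d=O(\log n)$ comes from Theorem 2. Our algorithms use fast matrix multiplication and have large constants. The results are asymptotic, and we report no experiments.

## 2 Complete Linkage Clustering

C-link starts from singletons and repeatedly merges two clusters of minimum *cluster distance* $\Delta$. This value is the *height* of the merge. Equivalently, it minimizes the diameter of the union [1, Lemma 3]. As in [1], the algorithm may break ties as it likes, and we call any resulting hierarchy a *C-link tree*. Since
$$\Delta(A\cup B,C)=\max\{\Delta(A,C),\Delta(B,C)\},\tag{1}$$
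a merge never lowers the smallest cluster distance.

Given the distance matrix, a C-link tree can be found in $O(n^2)$ time [8, 13]. For binary strings the matrix itself can be computed by fast matrix multiplication [9]. Less is known in linear space. The method of Defays [7] does not in general produce a C-link tree, as discussed in [1]. Eppstein's linear space method [8] makes $O(n^2\log^2n)$ evaluations of cluster distances. It is efficient when clusters have short representatives such as centroids, whereas a direct evaluation of $\Delta(A,B)$ costs $d|A||B|$. Krznaric and Levcopoulos [10] obtain $O(n\log n)$ time in the $L_1$-metric, but only for constant $d$. Clustering with limited memory has also been studied in bioinformatics [3, 12].

We follow [1] in treating the heights $t=1,\dots,d$ in turn, so we can afford only constant time per height and pair of vertices. Rectangular matrix products alone come within a factor $d^{o(1)}$ of this when $d$ is a small power of $n$. With the known exponents they lose a power of $d$ as $d$ approaches $\sqrt n$. We combine them with two further devices. Vertex covers make sure that only $O(n\log^2d)$ cluster inspections take place in total, which takes care of small clusters. Large clusters are cut into chunks, and a chunk is compared with a vertex on few coordinates unless their distance is close to $t$.

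Several ingredients are standard. A maximal matching gives a vertex cover. Coordinates are selected by repeated halving with the hyperbolic cosine method [5, 16]. Refining distance estimates only where necessary is used in randomized form by Bagaria et al. [4]. The contribution here is their combination, with a worst case analysis amortized over all heights.

### 2.1 Computing Blocks of Distances

Let $\omega(\kappa)$ be the exponent of the bilinear complexity of multiplying an $s\times s$ matrix by an $s\times s^\kappa$ matrix. Le Gall and Urrutia [11, Table 3] prove, over every field,
$$\omega(1.5)\le2.796537,\qquad \omega(2)\le3.251640.$$
Stronger matrix multiplication bounds have been announced [15], but we do not need them.

**Lemma 1** *For $s\le n$, an $s\times s$ and an $s\times\lceil s^{1.7}\rceil$ matrix of $O(w)$-bit integers can be multiplied in $O(s^{2.979})$ time with $O(s^{2.7})$ words.*

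**Proof.** Take the tensor product of the two schemes above, for sizes $s^{0.6}$ and $s^{0.4}$. This gives
$$\omega(1.7)\le0.6\,\omega(1.5)+0.4\,\omega(2)<2.9786.$$
Hence for some constant tenth power $q$ there is a rational bilinear scheme for the format $q\times q\times q^{1.7}$ with at most $q^{2.979}$ multiplications. We clear its denominators and divide its output by the resulting constant.

Pad $s$ to a power of $q$ and apply the scheme recursively, one subproduct at a time. A call of size $s$ uses $O(s^{2.7})$ time and words outside its subcalls. The numbers grow by $O(1)$ bits in each of the $O(\log s)$ levels. The bounds follow. □

**Lemma 2** *Let $X$ and $Y$ be lists of vertices with $|X|\le p\le n$. Let $J$ be a list of $k$ coordinates and $s=\min\{p,k\}$. All values $d_J(x,y)$ with $x\in X$, $y\in Y$ can be enumerated with $O(ps^{1.7})$ words of working space in time*
$$O\Big((p+k)|Y|+pks^{0.979}+p|Y|\,ks^{-0.721}\min\Big\{1,\frac{\log 2k}{L}\Big\}\Big).$$

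**Proof.** Restricted to $J$, the distance is $|x|+|y|-2\langle x,y\rangle$, so it suffices to find the inner products. Put $\beta=\lceil\log(k+1)\rceil$ and $r=\max\{1,\lfloor L/\beta\rfloor\}$. We pack $r$ vertices $y_0,\dots,y_{r-1}$ into the integer vector $\sum_j2^{j\beta}y_j$, whose entries have $O(w)$ bits. The digits in base $2^\beta$ of its inner product with $x$ are the $r$ required inner products.

Cut $Y$ into batches of $r\lceil s^{1.7}\rceil$ vertices. For each batch, go through $J$ in parts of $s$ coordinates. For each part, build the packed $s\times\lceil s^{1.7}\rceil$ matrix, multiply it with the rows of $X$ in groups of $s$, and accumulate the results. A batch needs $O(pk/s^2)$ products from Lemma 1, at a total cost of $O(pks^{0.979})$.

There are at most $1+|Y|/(rs^{1.7})$ batches, and $1/r=O(\min\{1,(\log 2k)/L\})$. Packing and unpacking add $O((p+k)|Y|)$ time. □

**Corollary 1** *Let $d\le n^{0.585}$. Given $t$ and at most $d$ vertices $a$, the sets $N_t(\{a\})$ can be computed as $n$-bit vectors in linear space and $O(d^{1.28}n)$ time. If $d\le L^3$, the time is $O(dn)$.*

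**Proof.** Apply Lemma 2 with $p=k=d$ and $Y=P$. Since $d^{1.7}\le n^{0.9945}$, the $O(d^{2.7})$ words fit into linear space, and the time is $O(d^{1.279}n)$. If $d\le L^3$, then $d^{2.979}=O(n)$ and $d^{0.279}\log 2d=O(L)$. □

### 2.2 A Generic Algorithm

Consider the current clustering and a set $R\subseteq P$. A cluster is *active* if it meets $R$. We call $R$ a *$t$-cover* if, of any two distinct clusters at distance at most $t$, at least one is active. A $t$-cover is a $t'$-cover for all $t'\le t$. It also remains a $t$-cover after merges, by (1) and because an inactive cluster is a union of formerly inactive ones.

A *sweep* $(t,R)$ goes through the clusters $A$ that are active when it starts, and delivers their sets $N_t(A)$ one after another. From $N_t(A)$ we find all clusters contained in it in $O(n)$ time. The procedures in Figure 1 access distances only through sweeps.

> **LEVEL**$(t,R)$
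> 1. Declare exactly the inactive clusters *settled*.
> 2. **FOR** each cluster $A$ of the sweep $(t,R)$ **DO**
>    - **IF** a settled cluster $B$ lies in $N_t(A)$ **THEN** merge $A$ with one such $B$; the union is settled.
>    - **ELSE** declare $A$ settled.
>
> **SHRINK**$(t,R)$
> 1. Declare all clusters unmatched.
> 2. **FOR** each cluster $A$ of the sweep $(t,R)$ **DO**
>    - **IF** $A$ is unmatched and an unmatched cluster $B\ne A$ lies in $N_t(A)$ **THEN** match $A$ with one such $B$.
> 3. Return one vertex from each matched cluster.
>
> **SOLVE**$(l,u,R)$
> 1. **IF** $l>u$ **THEN** return.
> 2. Let $t=\lfloor(l+u)/2\rfloor$ and $R'=$ SHRINK$(t,R)$.
> 3. Call SOLVE$(l,t-1,R')$, then LEVEL$(t,R')$, then SOLVE$(t+1,u,R)$.

Figure 1: C-link in terms of sweeps.

**Lemma 3** *Suppose that all cluster distances are at least $t$ and that $R$ is a $t$-cover. Then LEVEL$(t,R)$ performs only valid C-link merges, and afterwards all cluster distances exceed $t$.*

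**Proof.** By (1) no cluster distance drops below $t$. So each merged pair has distance exactly $t$, which is the minimum.

Every final cluster grew from a founder, which was either inactive or settled in the ELSE branch. Consider two final clusters. If both founders were inactive, their distance exceeds $t$ because $R$ is a $t$-cover. Otherwise the later founder was active, and at its turn it had distance more than $t$ from the settled cluster containing the other founder. In both cases (1) gives the claim. □

**Lemma 4** *If $R$ is a $t$-cover, then so is the set $R'$ returned by SHRINK$(t,R)$. If $M$ further merges lead to a clustering with all distances above $t$, then $|R'|\le4M$.*

**Proof.** Two clusters at distance at most $t$ cannot both stay unmatched, since one of them is active and would have been matched at its turn. Hence $R'$ is a $t$-cover.

In each matched pair, at least one cluster takes part in one of the $M$ merges. A merge uses up at most two of the present clusters. So there are at most $2M$ matched pairs. □

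**Lemma 5** *SOLVE$(1,d,P)$ computes a C-link tree. It makes two sweeps for each $t\in\{1,\dots,d\}$, and the sizes of the sets $R$ in all sweeps sum to $O(n\log^2d)$. Apart from the sweeps it needs $O(dn^2)$ time and linear space.*

**Proof.** Suppose that SOLVE$(l,u,R)$ starts with all cluster distances at least $l$ and with a $u$-cover $R$. By induction and Lemmas 3 and 4, it makes valid merges and ends with all distances above $u$. The top call therefore ends with a single cluster.

Each $t$ is the midpoint of exactly one call, which accounts for its two sweeps. Different calls of the same recursion depth perform different merges. By Lemma 4 their sets $R'$ have total size at most $4n$, and there are $O(\log d)$ depths. A set $R'$ is used by one call of LEVEL. It is also used by SHRINK in the first subcall, in that call's second subcall, and so on along a single path of the recursion. So it serves in $O(\log d)$ sweeps, and the same holds for the initial set $P$. This proves the bound on the sum.

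Outside the sweeps we spend $O(n)$ time per call, per merge and per delivered cluster. The total is $O(dn+n^2\log^2d)$. The stack holds $O(\log d)$ sets of $n$ bits each. □

### 2.3 Comparing a Chunk with All Vertices

In this subsection $L^3<d\le n^{0.585}$. A *chunk* is a set $Q\subseteq P$ of $\sigma=\lceil d^{0.71}\rceil$ vertices. We cannot store the $n$ numbers $\Delta(Q,\{x\})$ for every chunk. Instead we store a few sets of coordinates that approximate them.

Let $k_i=d/2^i$, and let $g$ be the index with $L\le k_g<2L$. Put
$$e_i=32\,d\sqrt{L/k_i}.$$

**Lemma 6** *For a chunk $Q$ we can find, deterministically in $O(d\sigma n)$ time and linear space, sets $\{1,\dots,d\}=J_0\supset J_1\supset\dots\supset J_g$ with $|J_i|=k_i$ and*
$$|2^id_{J_i}(a,x)-d_H(a,x)|\le e_i\qquad\text{for all }a\in Q,\ x\in P.$$

**Proof.** We show how to halve a set $J$ of even size $k\ge L$. Pair up its coordinates. The half $J'$ keeps one coordinate of each pair, and the pairs are decided in turn.

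For every $(a,x)\in Q\times P$ we maintain a counter $E(a,x)$. It is the number of kept coordinates on which $a$ and $x$ differ, minus the number of discarded ones on which they differ. At the end $E=2d_{J'}-d_J$. The two possible decisions for a pair change $E(a,x)$ by $v$ and $-v$, for some $v\in\{-1,0,1\}$ depending on $(a,x)$.

Let $b=\lceil\sqrt{k/L}\,\rceil$ and $\lambda=\ln(1+1/b)$, so that $1/(2b)\le\lambda\le1/b$. We always take the decision with the smaller value of
$$\Phi=\sum_{(a,x)}\cosh(\lambda E(a,x)).$$
The mean of $\cosh(\lambda(E+v))$ and $\cosh(\lambda(E-v))$ is $\cosh(\lambda E)\cosh(\lambda v)$. So a step multiplies $\Phi$ by at most $\exp(\lambda^2/2)$, and finally $\Phi\le n^2\exp(\lambda^2k/4)$. It follows that
$$|E(a,x)|\le\frac{\ln(2n^2)}{\lambda}+\frac{\lambda k}{4}\le6Lb+\frac{k}{4b}\le13\sqrt{kL}.$$
After $i$ halvings the error is at most
$$\sum_{j<i}2^j\cdot13\sqrt{k_jL}\le\frac{13}{\sqrt2-1}\sqrt{2^idL}\le e_i.$$

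The decisions can be made exactly. For each of the two options, count in $O(\sigma n)$ time the number $c_j$ of counters with value $j$. Then
$$2\,(b(b+1))^k\,\Phi=\sum_{j=-k}^{k}(c_j+c_{-j})(b+1)^{k+j}b^{k-j}.$$
This is an integer of $O(k)$ words, and Horner's rule evaluates it in $O(k^2)$ time. As $k^2\le d^2\le\sigma n$, a step costs $O(\sigma n)$. All halvings together have fewer than $d$ steps. The counters occupy $O(\sigma n\log d)=O(dn)$ bits. □

A single query for $N_t(Q)$ may still be expensive. But each vertex needs high precision for only few values of $t$, and this gives the following bound.

**Lemma 7** *Given $Q$, its sets $J_i$ and a value $t$, we can compute $N_t(Q)$ in linear space and in time $T_Q(t)$, where $\sum_{t=1}^dT_Q(t)=O(d\sigma n)$. Nothing else has to be stored between queries.*

**Proof.** Let $f(x)=\max_{a\in Q}d_H(a,x)$ and $f_i(x)=2^i\max_{a\in Q}d_{J_i}(a,x)$. Then $f_0=f$ and $|f_i-f|\le e_i$.

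Start with $Y_g=P$. In stage $i=g,\dots,1$ compute $f_i$ on $Y_i$ by Lemma 2. Accept $x$ if $f_i(x)<t-e_i$, reject it if $f_i(x)>t+e_i$, and otherwise put it into $Y_{i-1}$. In stage 0 decide the vertices of $Y_0$ exactly. The accepted vertices form $N_t(Q)$.

We first bound the cost of a stage. Put $k=k_i$. In Lemma 2 we have $p=\sigma$ and $k^{0.71}\le s\le\sigma$, so the cost is
$$O\Big(k\sigma^{1.979}+\sigma|Y_i|\Big(1+\frac k\sigma+\frac{k^{0.4881}\log2k}{L}\Big)\Big).$$
Each term of the inner bracket is $O((k/L)^{0.49})$. For the middle term this uses $L<d^{1/3}$, which gives $k^{0.51}L^{0.49}\le d^{0.68}\le\sigma$. The terms $k_i\sigma^{1.979}$ sum over all stages to $O(\sigma d^{1.696})=O(\sigma n)$. Writing $Y_i(t)$ for the set $Y_i$ in query $t$, we get
$$T_Q(t)=O\Big(\sigma n+\sigma\sum_{i=0}^g|Y_i(t)|\,(k_i/L)^{0.49}\Big).\tag{2}$$

If $i<g$ and $x\in Y_i(t)$, then $|f(x)-t|\le2e_{i+1}$. For fixed $x$ this holds for at most $4e_{i+1}+1$ values of $t$. Therefore
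$$\sum_{t=1}^d|Y_i(t)|=O\big(dn\,(L/k_i)^{1/2}\big).\tag{3}$$
This is also true for $i=g$, since $k_g<2L$. By (2) and (3),
$$\sum_{t=1}^dT_Q(t)=O\Big(d\sigma n\Big(1+\sum_{i=0}^g(L/k_i)^{0.01}\Big)\Big)=O(d\sigma n),$$
because the last sum is geometric with largest term at most 1. The working space is $O(n+\sigma^{2.7})$ words, which is linear. □

### 2.4 Low and Intermediate Dimensions

We can now implement the sweeps.

**Lemma 8** *For $d\le n^{0.585}$ a C-link tree can be computed in $O(dn^2)$ time and linear space.*

**Proof.** First let $d\le L^3$. We call LEVEL$(t,P)$ for $t=1,\dots,d$, which is correct by Lemma 3. For a sweep, list the vertices cluster by cluster and apply Corollary 1 to consecutive blocks of $d$ vertices. Keep only the current block and the running intersection for the current cluster. A sweep then costs $O(n^2)$, and so does the rest of the call.

Now let $d>L^3$. We run SOLVE$(1,d,P)$. Each cluster is kept partitioned into chunks and fewer than $\sigma$ *loose* vertices. After each call of LEVEL we restore this condition by forming new chunks from loose vertices of the same cluster. Lemma 6 is applied to each new chunk. Chunks are never changed, so at most $n/\sigma$ are formed. Preparing them takes $O(dn^2)$ time, and their coordinate lists take $O((n/\sigma)\,d\log d)=O(dn)$ bits.

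In a sweep $(t,R)$, the set $N_t(A)$ is the intersection of the sets $N_t(Q)$ of its chunks and the sets $N_t(\{a\})$ of its loose vertices. By Lemma 5 a chunk is queried at most twice for each $t$. By Lemma 7 all chunk queries together cost $(n/\sigma)\cdot O(d\sigma n)=O(dn^2)$.

The active clusters of a sweep have at most $\sigma|R|$ loose vertices. We list these cluster by cluster and process them in blocks of $d$ as above, at cost $O((1+\sigma|R|/d)\,d^{1.28}n)$. By Lemma 5 the sum over all sweeps is
$$O\big(d^{2.28}n+d^{0.99}n^2\log^2d\big)=O(dn^2).$$
The intersections take $O(n)$ time per queried chunk or loose vertex, which these bounds cover. □

### 2.5 High Dimensions

For large $d$, linear space holds so many cluster distances that few recomputations are needed. Working in phases on the smallest distances is an idea from memory-constrained clustering; see Loewenstein et al. [12].

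**Lemma 9** *For $d>n^{0.585}$ a C-link tree can be computed in $O(dn^2)$ time and linear space.*

**Proof.** Here $w=O(\log d)$. Let $p=\lfloor n^{0.58}\rfloor$ and $S=\lceil dn/w\rceil$.

A phase begins by enumerating all cluster distances. List the vertices cluster by cluster, and compute the rows of the distance matrix in blocks of $p$. Maintain the entrywise maximum of the rows of the current cluster. When the cluster is complete, this vector gives its distances to all other clusters in $O(n)$ time. By Lemma 2 a block costs $O(dnp^{0.279})$ time and $O(pn)$ words, and $pw=O(d)$. So the enumeration takes linear space and time
$$O(dn^2p^{-0.721})=O(dn^{1.582}).$$

We store $S$ pairs of clusters of smallest distance, or all pairs if there are fewer. A buffer of size $2S$, halved by linear time selection whenever it is full, finds them in $O(n^2)$ time. Let $\theta$ be the largest stored distance. Then stored pairs have distance at most $\theta$, and all other pairs have distance at least $\theta$.

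While a stored pair remains, merge a stored pair $A,B$ of smallest distance. Store $(A\cup B,C)$ exactly when both $(A,C)$ and $(B,C)$ were stored, and delete the pairs involving $A$ or $B$. By (1) the new distances are known and the property of $\theta$ is preserved. Hence all merges are valid. Each takes $O(S+n)=O(dn)$ time by scanning.

A merge lowers the number of stored pairs by at most $n$. A phase that stores all pairs finishes the tree. So every phase except the last makes at least $S/n$ merges, and there are at most $1+nw/d$ phases. Their enumerations cost $O(dn^{1.582}+wn^{2.582})$. This is $O(dn^2)$, since $n^{0.582}\le d^{0.995}$. □

Lemmas 8 and 9 cover all dimensions and give our main result.

**Theorem 1** *For every $d$ and every set $P\subseteq V^d$ of $n$ vertices, a C-link tree of $P$ can be computed deterministically in $O(dn^2)$ time with $O(dn)$ bits of space.*

## 3 Complete Linkage in Nearly Logarithmic Dimension

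### 3.1 A Subquadratic Algorithm

Fix $\alpha\ge1$ and $\gamma>0$ with $\alpha+3\gamma<2$, and let $d=O(L^\alpha)$. We implement LEVEL$(t,P)$ without looking at all pairs of vertices. Put
$$h=2^{\lceil2L^\gamma\rceil}=n^{o(1)},\qquad m=\lceil n^{1/3}\rceil,\qquad\mu=\lceil m/h\rceil.$$

We use two results in the form given by Alman and Williams.

**(A)** [2, Theorem 1.1 and Section 3] For a threshold function on $d$ bits and $\eta>0$, one can sample a polynomial over $\mathbb F_2$ of degree $\delta=O(\sqrt{d\log(1/\eta)})$ that is correct on each fixed input with probability at least $1-\eta$. Sampling takes $d^{O(\delta)}$ time.

**(B)** [2, Lemma 2.1] A polynomial $W(x,y)$ over $\mathbb F_2$ with $v$ variables and at most $\mu^{0.17}$ monomials can be evaluated on all pairs from two lists of $\mu$ inputs in time $\mu^2+v\mu^{1.17}$, up to polylogarithmic factors.

Call two vertex sets *adjacent* if their value $\Delta$ is at most $t$. A *family* consists of between 1 and $h$ nonempty sets of at most $h$ vertices each. Two families are *close* if some member of the first is adjacent to some member of the second. The next lemma adds one layer of Razborov–Smolensky random parities to the closest pair polynomial of [2].

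**Lemma 10** *For two lists of at most $\mu$ families, closeness of all pairs can be decided in $\mu^2L^{O(1)}$ time and space. Each answer is wrong with probability at most $n^{-5}$.*

**Proof.** By repeating elements, assume that each family has exactly $h$ sets of exactly $h$ vertices. Apply (A) with $\eta=1/(30h^4)$ to the bits $a_j+b_j$. This gives a polynomial $T(a,b)$ for the predicate $d_H(a,b)>t$. Let $q=\lceil\log(30h^2)\rceil$. With independent random bits $\rho,\rho'$, indexed by positions, define
$$U(A,B)=\prod_{j=1}^q\Big(1+\sum_{a\in A,\,b\in B}\rho_{j,a,b}\,T(a,b)\Big),$$
$$W(F,G)=1+\prod_{j=1}^2\Big(1+\sum_{A\in F,\,B\in G}\rho'_{j,A,B}\,U(A,B)\Big).$$

Fix $F$ and $G$. All $h^4$ values of $T$ are correct except with probability $1/30$. In that case $U=1$ for adjacent sets, while for other sets $U=1$ has probability $2^{-q}$. So all $h^2$ values of $U$ indicate adjacency except with probability $1/30$. In that case $W$ indicates closeness except with probability $1/4$. The total error probability is below $1/3$.

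The logarithm of the number of terms in the expansion of $W$ is
$$O\big(\log h\,(\log h+\sqrt{d\log h}\,\log d)\big)=O\big(L^{2\gamma}+L^{(\alpha+3\gamma)/2}\log L\big)=o(L).$$
Thus $W$ has $n^{o(1)}$ variables and monomials and can be expanded in $n^{o(1)}$ time. As $\mu=n^{1/3-o(1)}$, result (B) applies. Take the majority over $O(L)$ independent trials. □

For a list $\mathcal A$ of at most $m$ clusters let $\|\mathcal A\|=m+\sum_{A\in\mathcal A}|A|$ be its *weight*. For now we assume that all answers from Lemma 10 are correct.

**Lemma 11** *For two lists $\mathcal A,\mathcal B$ of at most $m$ clusters, all $Z$ adjacent pairs in $\mathcal A\times\mathcal B$ can be reported in linear space and time $\|\mathcal A\|\,\|\mathcal B\|\,L^{O(1)}/h+Zn^{o(1)}$.*

**Proof.** Call a cluster *small* if it has at most $h$ vertices, and *large* otherwise. Group the small clusters of each list into at most $\mu$ families and apply Lemma 10 once. Examine each close pair of families directly in $O(dh^4)$ time. Each such pair contributes at least one output.

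Next cut all clusters into as few pieces of size at most $h$ as possible. The large clusters of $\mathcal A$ give at most $2\|\mathcal A\|/h$ pieces, and all clusters of $\mathcal B$ give at most $\|\mathcal B\|$. Regard each piece as a family, and test all pairs between these two collections. Since $\|\mathcal A\|\ge h\mu/2$ and $\|\mathcal B\|\ge\mu$, this takes $O(\|\mathcal A\|\|\mathcal B\|/(h\mu^2))$ applications of Lemma 10.

Two clusters are adjacent exactly when all pairs of their pieces are. So one bit for each pair of clusters concerned suffices to accumulate the answers. The large clusters of $\mathcal B$ are treated symmetrically. □

**Theorem 2** *Let $\alpha\ge1$ and $\gamma>0$ be constants with $\alpha+3\gamma<2$, and let $d=O(\log^\alpha n)$. A C-link tree of $n$ vertices of $V^d$ can be computed in $O(n^2/2^{(\log n)^\gamma})$ time and linear space, with error probability at most $1/n$.*

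**Proof.** We carry out LEVEL$(t,P)$ for $t=1,\dots,d$, taking the clusters in batches of $m$. Call the clusters that are settled at the start of a batch *old*.

Split the old clusters into lists of $m$. For each list in turn, apply Lemma 11 to it and to those batch members that have fewer than $m$ recorded adjacent old clusters so far. Record the reported pairs. Each member records fewer than $2m$ clusters. Also apply Lemma 11 to the batch and itself. All records fit into $O(m^2)$ words.

Now process the members $A$ in order. A currently settled cluster consists of at most one old cluster and some earlier members. It is adjacent to $A$ exactly when all these constituents are. In $O(m)$ time we test all settled clusters whose old constituent is absent or was recorded for $A$.

If $A$ has at least $m$ records, one of the recorded clusters is still unchanged, and the test succeeds. Otherwise all old clusters adjacent to $A$ were recorded, and the test is exhaustive. Hence we find an adjacent settled cluster whenever there is one, as LEVEL requires.

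For one value of $t$ the weights of the batches sum to $O(n)$. For each batch, the weights of the lists it is compared with also sum to $O(n)$. There are $O(nm)$ reported pairs, and forming the lists takes $O(n)$ time per batch. The time for all $d$ heights is therefore
$$n^2L^{O(1)}/h+n^{5/3+o(1)}=O(n^2/2^{L^\gamma}).$$
Up to its first wrong answer, a run obeys this bound and uses $O(n^2)$ answers from Lemma 10. Each application uses fresh random bits, so a union bound gives the error probability. We abort any run that exceeds the time or space bound. □

### 3.2 A Conditional Lower Bound

The Orthogonal Vectors problem asks, for $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^k$, whether $\langle u_i,v_{i'}\rangle=0$ for some $i,i'$. The *Orthogonal Vectors Hypothesis* states that for every $\varepsilon>0$ there is a $C$ such that no randomized algorithm solves the case $k=\lceil C\log N\rceil$ in $O(N^{2-\varepsilon})$ time.

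Hardness of agglomerative clustering is usually derived from the first merge, which solves a closest pair problem. This cannot work in dimension $c\log n$ with $c$ fixed, where a closest pair can be found in $n^{2-\Omega(1)}$ time [2]. We let C-link first assemble one cluster for each vector, and read off the answer from the next merge. The first block of coordinates below is in the spirit of the polar pairs of David, Karthik and Laekhanukit [6].

**Theorem 3** *There is an absolute constant $c$ with the following property. If for some $\varepsilon>0$ a C-link tree of $n$ vertices in dimension $d\le c\log n$ can be computed in $O(n^{2-\varepsilon})$ time, with any amount of space and any tie-breaking, then the Orthogonal Vectors Hypothesis is false.*

**Proof.** We may assume that $\varepsilon<1$, that $k\le N$, and that no vector is zero. The small-bias codes of Naor and Naor [14] give words $z_1,\dots,z_N$ of length $K=O(\log N)$ with pairwise distance at least $0.45K$, in $N\log^{O(1)}N$ time. Write $\bar z$ for the complement of $z$, and use exponents for repetition. Define the *groups*
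$$A_i=\{(z_iz_i)^{10}\;b^{2K}b^{2K}\;z_j\ :\ b\in\{0,1\},\ u_{i,j}=1\},$$
$$B_i=\{(z_i\bar z_i)^{10}\;b^{2K}\bar b^{2K}\;\bar z_j\ :\ b\in\{0,1\},\ v_{i,j}=1\}.$$
Their union has $n$ vertices, where $4N\le n\le4Nk$. Its dimension is $25K\le c\log n$ for an absolute constant $c$. The distances are as follows.

- Within a group, all distances are at most $4K+K=5K$.
- For $i\ne i'$, vertices of $A_i$ and $A_{i'}$ differ in at least $9K$ positions of the first block. Choosing opposite bits $b$ shows $\Delta(A_i,A_{i'})\ge13K$. The same holds for $B_i$ and $B_{i'}$.
- Vertices of $A_i$ and $B_{i'}$ with indices $j$ and $j'$ have distance $10K+2K+(K-d_H(z_j,z_{j'}))$. So $\Delta(A_i,B_{i'})\le12.55K$ if $u_i$ and $v_{i'}$ are orthogonal, and $\Delta(A_i,B_{i'})=13K$ otherwise.

Every distance within a group is smaller than every distance between groups. Hence in each run of C-link the first $n-2N$ merges produce exactly the groups. The next merge has height below $13K$ if and only if an orthogonal pair exists. For every fixed $C$ we thus solve the case $k=\lceil C\log N\rceil$ in $O(N^{2-\varepsilon/2})$ time. □

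## 4 Open Problems

Theorem 3 concerns only the exponent of $n$. We do not know whether the factor $d$ in Theorem 1 is necessary.

- With quadratic space, matrix multiplication gives $n^{2+o(1)}$ time for $d=n^{0.1}$. Can linear space and $O(d^{1-\varepsilon}n^2)$ time be achieved in this dimension?
- Can the bound of Theorem 1 be reached without fast matrix multiplication?
- Aichholzer [1, Theorem 5] also obtains $O(d^2n^2)$ time for hierarchical clustering that minimizes the radius around a member of the cluster. That criterion does not satisfy (1). Does it admit $O(dn^2)$ time in linear space?
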